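# A Two-Slot Deadline Can Force Wireless Agents to Observe a Constant Fraction of the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-localized multi-agent reinforcement learning (MARL) gives each agent a κ-hop view and relies on the resulting loss vanishing as κ grows. We test this premise on multi-AP user association with collisions and packet deadlines. For every deadline $d\ge2$ we construct bounded-degree networks, with expander-based access sets and specially chosen rates, on which $n$ users lose $\Omega(n)$ throughput per slot unless the average user observes $\Omega(n)$ current arrivals. This holds even if every user knows the model and the entire global past. For $d=1$ and bounded degree, known matching algorithms achieve loss $\varepsilon n$ with views of size independent of $n$. We also show that on a line, with arrival rate $1/4$ and density proportional to κ, the discounted loss can be of order $n/\kappa$. Finally, a recent offline guarantee with exponentially decaying locality bias fails under its own assumptions.

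## 1. Introduction

Multi-AP user association is a standard benchmark for networked MARL (Qu et al., 2020; 2022; Lin et al., 2021). Users (UEs) hold packets with deadlines, choose among nearby access points (APs), and collide when they choose the same one. Anonymous (n.d.) use it, with deadline two, to evaluate the offline federated algorithm F-GLOFF. Their guarantee bounds the loss against the centralized optimum by a locality bias of order $n\rho^{\kappa+1}$, a shift bias, and an estimation term.

The locality term concerns the policy class, so no amount of data reduces it. Zhang et al. (2023) ask how much an agent must observe to be near-optimal, and prove polynomial decay in κ under entropy regularization and weak interaction. Collisions are a strong interaction. However, each slot of the benchmark poses a matching problem, and matchings can be approximated locally (Harris, 2020). One might therefore expect the benchmark to be localizable on every bounded-degree network.

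We show that this is true exactly when the deadline is one slot. With a second slot, the network must also decide which packets to keep, and this decision can encode a global constraint problem anew in every slot. Our contributions are:

1. For every $d\ge2$, we construct bounded-degree networks on which near-optimal control requires views of linear size (Theorem 3.1). The bound covers long-run throughput, every discount factor $\gamma\ge1/2$, and every initial distribution. The views need not be graph neighborhoods.

2. We give networks on a line, with rates in the ranges used to evaluate F-GLOFF and density proportional to κ, whose localization gap is $\Theta(n/\kappa)$ at fixed discount (Theorem 3.3).

3. We give a networked MDP that satisfies all assumptions of the F-GLOFF guarantee, with zero shift bias, and violates its conclusion (Theorem 3.4).

## 2. Multi-AP Association with Limited Observation

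A network has $n$ UEs and a deadline $d\ge1$. UE $i$ has an access set $Y_i$ of APs and an arrival rate $\lambda_i\in(0,1]$. AP $y$ has a success probability $\eta_y\in(0,1]$. The queues in slot 0 have law μ.

At the start of each slot $t\ge1$, UE $i$ independently receives a packet with probability $\lambda_i$. The *life* of a packet is the number of slots, including the current one, in which it can still be sent. A fresh packet has life $d$. Each nonempty UE defers or transmits to one AP in $Y_i$, and empty UEs defer. A sole transmitter at $y$ succeeds with probability $\eta_y$, which delivers its oldest packet. Colliding transmissions fail. The reward $r_t$ counts deliveries, and

$$V^\pi(\mu)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr_t,\qquad \bar r^{\,\pi}(\mu)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t<T}r_t .$$

Write $V^\star$ and $\bar r^{\,\star}$ for the suprema over all centralized policies.

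**Localized policies.** Two UEs are adjacent in the conflict graph if their access sets meet, and $\mathcal N_i^\kappa$ is the κ-hop ball around $i$. The network has *degree* at most Δ if all conflict degrees and all $|Y_i|$ are at most Δ. The class $\Pi_\kappa$ consists of the stationary product policies in which UE $i$ acts on the queues in $\mathcal N_i^\kappa$. The *localization gap* is

$$\mathrm{Gap}_\kappa(\mu)=V^\star(\mu)-\max_{\pi\in\Pi_\kappa}V^\pi(\mu).$$

Our main bound applies to a larger class. Let $\mathcal H_t$ contain the initial state, all arrivals, actions and outcomes before slot $t$, and a shared seed holding all of the policy's randomness.

**Definition 2.1 (Observation budget).** A policy has *budget* $k$ if in every slot $t$ there are $\mathcal H_t$-measurable sets $O_{i,t}\ni i$ such that $\frac1n\sum_i|O_{i,t}|\le k$ and the action of UE $i$ is a function of $\mathcal H_t$ and the slot-$t$ arrivals in $O_{i,t}$.

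Every policy in $\Pi_\kappa$ has budget $\frac1n\sum_i|\mathcal N_i^\kappa|$. Budget $n$ allows every centralized policy.

## 3. Limits of Localization

**Theorem 3.1 (Linear observation is necessary).** *For every $d\ge2$ there are constants $\Delta$ and $c>0$, and arbitrarily large networks with deadline $d$ and degree at most Δ, with the following property. For every policy π with budget $cn$, every μ, and every $\gamma\in[1/2,1)$,*

$$V^\star(\mu)-V^\pi(\mu)\ge\frac{cn}{1-\gamma},\qquad \bar r^{\,\star}(\mu)-\bar r^{\,\pi}(\mu)\ge cn .$$

*In particular, $\mathrm{Gap}_\kappa(\mu)\ge cn/(1-\gamma)$ whenever $\Delta^{\kappa+1}\le cn$.*

Both the budget and the loss have the largest possible order in $n$. The construction is in Sec. 4 and the proof is in Appendix B. The networks are built from expanders, their rates are constants close to 0 or 1, and $c$ is very small.

F-GLOFF admits a client for agent $i$ only if that client observes $\mathcal N_i^\kappa$. On these networks, any radius with gap below $cn/(1-\gamma)$ has neighborhoods of average size above $cn$, so admitted clients must observe a constant fraction of the network. The restriction $d\ge2$ is necessary.

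**Proposition 3.2 (Deadline one; a consequence of Harris, 2020).** *For all Δ and $\varepsilon>0$ there is a κ such that every network with $d=1$ and degree at most Δ has $\mathrm{Gap}_\kappa(\mu)\le\varepsilon n/(1-\gamma)$ for all μ and γ.*

**Geometric networks.** The next bound needs neither expanders nor extreme rates. Let $\mu_0$ independently give each UE one fresh packet with probability $\lambda_i$, and no other packet.

**Theorem 3.3 (Polynomial gap on a line).** *For all $\kappa,d\ge1$ and $\eta\in(0,1]$ there is a network on a line, with a common access range, degree $O(\kappa)$, $\lambda_i\equiv1/4$ and $\eta_y\equiv\eta$, such that for all $\gamma\in(0,1)$,*

$$10^{-6}\,\frac{\eta n}{\kappa+1}\,g_d\ \le\ \mathrm{Gap}_\kappa(\mu_0)\ \le\ \frac{n}{(\kappa+2)(1-\gamma)},$$

*where $g_1=1/(1-\gamma)$ and $g_d=1-\gamma$ for $d\ge2$.*

The proof shows that UEs in the middle of the line cannot tell which end is overloaded (Appendix C.2).

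**The role of exponential decay.** Anonymous (n.d., Assumption 3.1) assume that, under every stationary policy, changing states and actions outside $\mathcal N_i^\ell$ changes $Q_i^\pi$ by at most $c_{\rm loc}\rho^{\ell+1}$. We do not claim this for the networks of Theorem 3.1. In general networked MDPs, however, the assumption does not control the gap.

**Theorem 3.4 (Value decay does not bound the gap).** *There are $\alpha>0$ and arbitrarily large networked MDPs with bounded degree, uniformly bounded one-hop rewards, binary actions and i.i.d. uniform binary states, such that:*

1. *The decay assumption holds for every $\rho\in(0,1)$ with $c_{\rm loc}=2R_{\max}/\rho$.*
2. *If $\max_i|\mathcal N_i^\kappa|\le\alpha n/4$, then a constant policy is the unique optimum in $\Pi_\kappa$, each of its factors is the unique best response to the others, and $\mathrm{Gap}_\kappa\ge n/(4(1-\gamma))$.*

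With logs from the constant policy, this contradicts Proposition 3.2 and Theorem 3.6 of Anonymous (n.d.); see Appendix C.3. The step that fails is their inequality (2). A sum of local functions need not have a locally computable maximizer.

## 4. Wireless Instantiation of a Parity-Check Game

### 4.1. Parity checks

We use the following standard fact about random biregular graphs (Sipser & Spielman, 1996; Richardson & Urbanke, 2008, Ch. 8). There is $\alpha\in(0,1)$ such that, for every large even $m$, some simple bipartite graph has $m$ *variables* of degree 8 and $m/2$ *checks* of degree 16, and every set $S$ of at most $\alpha m$ variables has at least $5|S|$ neighbors. By counting edges, at least $2|S|$ checks then have exactly one neighbor in $S$.

An assignment $x\in\{\pm1\}^m$ violates a check if the product of the check's variables is $-1$. Let $\mathrm{viol}(x)$ count the violated checks. The assignments with $\mathrm{viol}(x)=0$ form a binary linear code of dimension at least $m/2$. Hence there is an *information set* $I$, with $|I|\ge m/2$, on which every sign pattern extends to a unique codeword.

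**Lemma 4.1 (Rigidity).** *Let $x_1,\dots,x_m\in\{\pm1\}$ be functions of finitely many independent inputs. Suppose each $x_j$ reads a fixed set of inputs, and each input is read by at most $\alpha m/4$ of the $x_j$. Then*

$$\sum_j\mathrm{Var}(x_j)\le\frac{16}{\alpha}\,\mathbb E\,\mathrm{viol}(x).$$

Agents with small views can thus satisfy most checks only by nearly ignoring their inputs.

### 4.2. The network

Fix $d\ge2$. We choose a large integer $J$, and then a small $\xi\le10^{-3}$ with $1/\xi$ an integer. Both depend only on $d$. Set

$$p=e^{-J},\quad B=\lceil Je^J\rceil,\quad \beta=(1-p)^B\le e^{-J},\quad \zeta=J^{-3},$$
$$\delta=\xi^{d+1},\quad u=\delta\xi\beta,\quad \theta=uJ^{3d-2},\quad w=64/\alpha .$$

For small ξ we have $\theta\le1-\zeta$.

**Clauses.** A *literal* is a pair $(j,b)$ with $j\in[m]$ and $b\in\{\pm1\}$. A *clause* $C$ is a set of literals with a weight $w_C$. An assignment $x$ *hits* $C$ if some $(j,x_j)$ lies in $C$. We use three kinds of clauses:

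- Each literal forms a *unit clause* of weight 1.
- Each variable has a *pair clause* $\{(j,+),(j,-)\}$ of weight $4J^{3d-2}$.
- Each check, with each violating pattern $(b_j)$ on its variables, gives a *parity clause* $\{(j,-b_j)\}_j$ of weight $w$.

An assignment $x$ misses exactly $\mathrm{viol}(x)$ parity clauses. Each literal lies in $2^{17}$ parity clauses.

**UEs and APs.** Each literal has a *team* of $B$ *carrier* UEs. Each carrier $a$ has a *relay* UE and two APs, $y_a$ and $z_a$, with success probabilities $1-\zeta$ and θ. Each clause $C$ has $\lceil w_C\beta^{1-|C|}\xi^{1-d}\rceil$ *copies*. A copy consists of a *guard* UE and an AP with success probability δ.

| UE | Arrival rate | Access set |
|---|---|---|
| Carrier $a$ | $p$ | $y_a$, and the APs of all copies of clauses containing its literal |
| Relay of $a$ | $1$ | $y_a$ and $z_a$ |
| Guard | $1-\xi$ | The AP of its copy |

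The degree and the ratio $n/m$ are bounded in terms of $d$.

A carrier that transmits on $y_a$ frees its relay to earn θ on $z_a$, so holding a packet is costly. A held packet can, however, fill a clause AP whose guard is empty in the next slot. The weights are chosen so that it pays to hold exactly one packet per variable. The team that holds it encodes the variable's value.

### 4.3. The game played in each slot

For $t\ge d$, let

$$W_C(t)=\beta^{|C|-1}\cdot\#\{\text{copies of }C\text{ whose guard has no arrival in slots }t-d+2,\dots,t\}.$$

Write $W_{j,b}(t)$ for the unit clauses, and put $h_j(t)=W_{j,+}(t)-W_{j,-}(t)$. Define

$$\mathrm{cost}_t(x)=\sum_jW_{j,-x_j}(t)+w\,\mathrm{viol}(x).$$

A packet at carrier $a$ is *sent* if it is the oldest packet of $a$ and $a$ is the sole transmitter at $y_a$. A carrier with an unsent packet is a *holder*. Any policy induces a *decoded assignment* $x_t$, with $x_{t,j}=+1$ exactly when team $(j,+)$ contains a holder in slot $t$.

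Let $x_t^\circ$ be the codeword that agrees with the signs of $h(t)$ on $I$, taking $+1$ at zero.

**Lemma 4.2 (Value of the game).** *For $t\ge d$, $\mathbb E\,\mathrm{cost}_t(x^\circ_t)\le7m/8$. Under any policy with budget $k\le\alpha m^2/(4\cdot10^4n)$, $\mathbb E\,\mathrm{cost}_t(x_t)\ge15m/16$.*

**Proposition 4.3 (Simulation).** *For suitable $J$ and ξ depending only on $d$, the following holds. For every policy π, with decoded assignments $x_t$, there is a centralized policy $\pi^\circ$ such that for all μ and $\gamma\in[1/2,1)$,*

$$V^{\pi^\circ}(\mu)-V^\pi(\mu)\ge u\sum_{t\ge d}\gamma^t\Big(\gamma\,\mathbb E\big[\mathrm{cost}_t(x_t)-\mathrm{cost}_t(x_t^\circ)\big]-\frac m{64}\Big).$$

*With $\gamma=1$ and the sum restricted to $t<T$, the same bound holds for $T$-slot totals, up to an additive term bounded independently of $T$.*

## 5. Conclusion

On bounded-degree multi-AP networks, the worst-case observation budget needed for a sufficiently small loss per user is constant when $d=1$ and linear in $n$ when $d\ge2$. Guarantees for localized learning on this benchmark must therefore compare against the best local policy or use further structure, such as geometry. We leave open whether Theorem 3.1 holds with rates confined to the ranges of the F-GLOFF experiments, and how large its constant can be.

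## 6. Impact Statement

This work is theoretical. Its examples are worst cases and do not show that localized policies perform poorly on typical deployments.

## References

Anonymous. Graph-localized offline federated multi-agent reinforcement learning for wireless networks. Manuscript under review at ICML, n.d.

Anshu, A., Breuckmann, N. P., and Nirkhe, C. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.

Censor-Hillel, K., Dudeja, A., and Giakkoupis, G. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

Chakraborty, S., Rege, A. K., Monteleoni, C., and Chen, L. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

Chen, W.-K., Gamarnik, D., Panchenko, D., and Rahman, M. Suboptimality of local algorithms for a class of max-cut problems. *Annals of Probability*, 2019.

Gamarnik, D. and Sudan, M. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 2017.

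Harris, D. G. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. *SIAM Journal on Computing*, 2020.

Lin, Y., Qu, G., Huang, L., and Wierman, A. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

Lovett, S. and Viola, E. Bounded-depth circuits cannot sample good codes. *Computational Complexity*, 2012.

Madiman, M. and Barron, A. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 2007.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.

Papadimitriou, C., Pollner, T., Saberi, A., and Wajc, D. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

Qu, G., Lin, Y., Wierman, A., and Li, N. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.

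Qu, G., Wierman, A., and Li, N. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

Richardson, T. and Urbanke, R. *Modern Coding Theory*. Cambridge University Press, 2008.

Shihab, I. F. Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615, 2026.

Sipser, M. and Spielman, D. A. Expander codes. *IEEE Transactions on Information Theory*, 1996.

Zhang, Y., Qu, G., Xu, P., Lin, Y., Chen, Z., and Wierman, A. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2023.

## A. Related Work

**Locality in networked MARL.** Qu et al. (2020; 2022), Lin et al. (2021) and Chakraborty et al. (2026) give conditions under which value functions are local. Zhang et al. (2023) bound the gap to the centralized optimum. Shihab (2026) proves that distributed value computation needs order $\log(1/\varepsilon)/\log(1/\gamma)$ rounds, a bound that does not grow with the network. We know of no earlier lower bound on the localization gap of the multi-AP benchmark.

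**Local algorithms.** Censor-Hillel et al. (2026) show that a known base graph with independent random inputs can make distributed optimization much easier. Our agents have both advantages. Lemma 4.1 uses the forbidden-overlap interpolation of Gamarnik & Sudan (2017), applied to parity constraints by Chen et al. (2019), together with the variance-drop inequality of Madiman & Barron (2007). Codes serve as obstacles to shallow computation in Lovett & Viola (2012) and Anshu et al. (2023).

**Encoding formulas in matching.** Papadimitriou et al. (2021) prove computational hardness of online stochastic matching by representing literals as resources left unmatched and clauses as rare future demands. Our clauses follow that idea. The new part is its realization in every slot of a stationary network with fixed access sets and bounded degree. The accounting in Appendix B.3 is potential-based reward shaping (Ng et al., 1999).

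## B. Additional Details for the Linear Observation Bound

### B.1. Proof of Lemma 4.1

Independently replace each input, with probability $s$, by a fresh copy. Let $x^s$ be the resulting assignment, which has the same law as $x$. Let $Z=\sum_jZ_j$, where $Z_j=\mathbf 1[x_j\ne x_j^s]$.

The function $f(s)=\mathbb EZ$ is continuous, with $f(0)=0$ and $f(1)=\frac12\sum_j\mathrm{Var}(x_j)\le m/2$. Choose $s$ so that

$$f(s)=\frac\alpha2f(1)\le\frac{\alpha m}4 .$$

Reveal the inputs one at a time, each with its copy and its replacement coin. Let $D_{ij}$ be the $i$-th martingale difference of $Z_j$. It vanishes unless $x_j$ reads input $i$. By orthogonality and Cauchy–Schwarz,

$$\mathrm{Var}(Z)=\sum_i\mathbb E\Big(\sum_jD_{ij}\Big)^2\le\frac{\alpha m}4\sum_j\mathrm{Var}(Z_j)\le\frac{\alpha m}4f(s).$$

A check containing exactly one variable on which $x$ and $x^s$ differ is violated by one of them. Expansion therefore gives

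$$\mathrm{viol}(x)+\mathrm{viol}(x^s)\ge Z\Big(1-\frac Z{\alpha m}\Big),$$

where the case $Z>\alpha m$ is trivial. Taking expectations,

$$2\,\mathbb E\,\mathrm{viol}(x)\ge f(s)-\frac{f(s)^2+\mathrm{Var}(Z)}{\alpha m}\ge\frac{f(s)}2=\frac\alpha8\sum_j\mathrm{Var}(x_j).\qquad\square$$

### B.2. Proof of Lemma 4.2

We drop the index $t$. The $W_{j,b}$ are independent $\mathrm{Bin}(N,1/N)$ variables with $N=\xi^{1-d}$. Thus $\mathbb Eh_j=0$ and $\mathbb Eh_j^2\le2$. No value of this binomial has probability above $1/2$, so $\mathbb E|h_j|\ge1/2$. For any random assignment $x$,

$$\mathbb E\,\mathrm{cost}(x)=m-\tfrac12\mathbb E\langle h,x\rangle+w\,\mathbb E\,\mathrm{viol}(x).\tag{1}$$

**The centralized assignment.** For $j\in I$ we have $h_jx_j^\circ=|h_j|$. For $j\notin I$, $x_j^\circ$ is independent of $h_j$. So $\mathbb E\langle h,x^\circ\rangle\ge m/4$, and (1) gives the first claim.

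**The decoded assignment.** Let *block* $j$ consist of the slot-$t$ arrivals at the guards of the two unit clauses of variable $j$. Then $h_j$ is a function of $\mathcal H_t$ and block $j$.

Condition on $\mathcal H_t$ and on all slot-$t$ arrivals outside the blocks. The bit $x_j$ is now determined by the actions of the carriers and relays of team $(j,+)$. Say that $x_j$ *reads* a block if the observation set of one of these UEs meets it. Distinct variables use disjoint UEs, so there are at most $nk$ reading pairs.

Call a block *popular* if more than $\alpha m/4$ bits read it. The popular set is $\mathcal H_t$-measurable and has size at most $4nk/(\alpha m)\le10^{-4}m$. By Cauchy–Schwarz,

$$\mathbb E\sum_{j\text{ popular}}|h_j|\le\sqrt{10^{-4}m\cdot2m}\le0.015\,m .$$

Condition also on the popular blocks, and call the resulting σ-field $\mathcal G$. The other blocks remain independent with their original laws, so Lemma 4.1 applies conditionally on $\mathcal G$. For unpopular $j$, splitting off the conditional covariance gives

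$$\mathbb E[h_jx_j\mid\mathcal G]\le\big|\mathbb E[h_j\mid\mathcal H_t]\big|+\tfrac1{32}\mathrm{Var}(h_j\mid\mathcal H_t)+8\,\mathrm{Var}(x_j\mid\mathcal G).$$

Here $\mathbb E[h_j\mid\mathcal H_t]$ is ξ times the difference of two independent $\mathrm{Bin}(\xi^{1-d},\xi^{d-2})$ variables, so its second moment is at most $2\xi$. Summing over $j$,

$$\mathbb E\langle h,x\rangle\le\Big(0.015+\sqrt{2\xi}+\frac1{16}\Big)m+\frac{128}\alpha\,\mathbb E\,\mathrm{viol}(x)\le\frac m8+2w\,\mathbb E\,\mathrm{viol}(x).$$

Substituting into (1) proves the second claim. □

### B.3. Proof of Proposition 4.3

Fix $\gamma\in[1/2,1]$ and $t\ge d$. Every packet present in slot $t$ arrived in the *window* $t-d+1,\dots,t$. Constants in $O(\cdot)$ depend only on $d$, and those in $O_J(\cdot)$ may also depend on $J$. A quantity is *negligible* if it is at most $J^{O(1)}e^{-J/2}$.

**Step 1: Typical variables.** A copy is *open* if its guard has no arrival in the window. Copies are open independently with probability $\xi^d$. Call variable $j$ *typical* if:

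- both of its teams have an arrival in slot $t$;
- within the window, each of its carriers has at most one arrival, and together they have at most $J^2$;
- no copy of a clause involving $j$ is open.

The first condition fails with probability at most $2\beta$. Some carrier has two arrivals with probability at most $2Bd^2p^2=O(Je^{-J})$. The total number of arrivals is binomial with mean at most $2d(J+1)$, so for large $J$ it exceeds $J^2$ with probability at most $e^{-J}$. The third condition fails with probability $O_J(\xi)$. For small ξ, a variable is therefore atypical with probability $O(Je^{-J})$.

Each $W_C$ has second moment $J^{O(1)}$, and so does the number of packets at a variable's carriers. By Cauchy–Schwarz, their expectations restricted to the event that a given variable is atypical are negligible.

For $|C|\ge2$ we have $w_C\le\mathbb EW_C\le w_C+\beta$ and $\mathrm{Var}(W_C)\le\beta(w_C+1)$. Hence $\mathbb E|W_C-w_C|$ is negligible for pair and parity clauses.

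**Step 2: A potential.** Put $v_0=0$ and $v_l=\theta+\gamma\zeta v_{l-1}$. The sequence $v_l$ is increasing and bounded by $2\theta$. The difference

$$v_l-\gamma v_{l-1}=\theta-\gamma(1-\zeta)v_{l-1}$$

is therefore nonincreasing in $l$. Let χ be its value at $l=d$. Since $v_{d-1}\le\theta(1-\zeta^{d-1})/(1-\zeta)$,

$$uJ=\theta\zeta^{d-1}\le\chi\le\theta .\tag{2}$$

Let $P_t$ be the sum of $v_l$ over all packets at carriers, where $l$ is the packet's life. Let $U_t$ be δ times the number of open copies all of whose carriers are empty. Define

$$G_t=\mathbb E\big[r_t+\gamma(P_{t+1}-U_{t+1})-(P_t-U_t)\big].$$

Write $\mathbb E_t$ for expectation given the history through the actions of slot $t$, and let $S_t$ be the number of sent packets. We account for the three parts of $G_t$ in turn.

*Reward.* The APs $y_a$ and $z_a$ together yield at most $1-\zeta$, plus θ if a packet of $a$ is sent. The AP of a copy yields at most δ, and yields nothing if the copy is counted in $U_t$. Hence

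$$\mathbb E_t r_t\le R_0+\theta S_t-U_t,\qquad R_0=(1-\zeta)\,\#\text{carriers}+\delta\,\#\text{copies}.\tag{3}$$

*Packets.* We have

$$\theta S_t+\gamma\,\mathbb E_tP_{t+1}-P_t=\gamma pv_d\,\#\text{carriers}-\sum_{\text{carrier packets}}\mathrm{charge}.\tag{4}$$

A sent packet of life $l$ has charge $v_l-\theta-\gamma\zeta v_{l-1}=0$. An unsent packet has charge between $v_l-\gamma v_{l-1}$ and $v_l$, and hence in $[\chi,2\theta]$. A fresh packet whose carrier defers has charge exactly χ.

*Clauses.* Let $e_C$ be the probability, under $\mathbb E_t$, that no carrier of $C$ retains a packet into slot $t+1$. A copy counted in $W_C(t)$ is open in slot $t+1$ with probability ξ, and no other copy of $C$ can be. The carriers of $C$ receive no new packet with probability $\beta^{|C|}$. By independence,

$$\mathbb E_tU_{t+1}=u\sum_CW_C(t)\,e_C .\tag{5}$$

Set $G^\ast=R_0+\gamma pv_d\,\#\text{carriers}-m\chi$. This constant does not depend on the policy or on $t$.

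**Step 3: Upper bound for π.** Let $M_C$ indicate that clause $C$ has no holder. Suppose $M_C=1$ and all variables of $C$ are typical. Then the carriers of $C$ have at most $16J^2$ packets, all of them sent. Each is retained with probability at most ζ, so $e_C\ge1-16/J$.

We use this bound for unit and parity clauses, and the weaker bound $e_C\ge1/2$ for pair clauses. With Step 1, equations (3)–(5) give

$$G_t^\pi\le G^\ast+m\chi-\mathbb EY+O(um/J),$$

where

$$Y=\chi\,\#\text{holders}+\gamma u\Big(2J^{3d-2}\sum_{\rm pair}M_C+\sum_{\rm unit}W_CM_C+w\sum_{\rm parity}M_C\Big).$$

A variable with no holder contributes $2\gamma\theta\ge\chi$ through its pair clause. A variable with a holder contributes at least χ through the first term. If both of its teams have holders, it contributes a further $\chi\ge uJ$, by (2).

Now suppose $x_t$ misses a clause that has a holder. By the definition of $x_t$, the clause contains a literal $(j,-)$ such that both teams of $j$ have holders. The unit and parity clauses containing $(j,-)$ have total weight $X_j=W_{j,-}+2^{17}w$. The further contribution $uJ$ pays for all of them, up to $u(X_j-J)_+$. Since $\mathbb E(X_j-J)_+\le\mathbb EX_j^2/(4J)=O(1/J)$,

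$$\mathbb EY\ge m\chi+\gamma u\,\mathbb E\,\mathrm{cost}_t(x_t)-O(um/J).$$

Therefore

$$G_t^\pi\le G^\ast-\gamma u\,\mathbb E\,\mathrm{cost}_t(x_t)+O(um/J).\tag{6}$$

**Step 4: The centralized policy.** The policy $\pi^\circ$ follows π before slot $d$. From slot $d$ on, it acts as follows.

1. Each open copy with a nonempty carrier drafts its first such carrier. A drafted carrier transmits to one of the copies that drafted it.
2. For each $j$, one undrafted carrier of team $(j,x^\circ_{t,j})$ with a fresh packet defers, if there is one.
3. Every other nonempty carrier $a$ transmits to $y_a$.
4. The relay of $a$ uses $z_a$ if $a$ uses $y_a$, and otherwise uses $y_a$.
5. Every nonempty guard transmits.

Under this policy, (3) is an equality except for two kinds of loss.

First, the guard of a copy that is not open may be empty. This requires a delivery by that guard in the previous $d-1$ slots, which has probability at most $d\delta$. The expected loss is at most $d\delta^2\,\#\text{copies}=O_J(m\delta\xi^2)$.

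Second, two open copies may draft the same carrier. The expected number of pairs of open copies that share a carrier is $O_J(m\xi^2)$, and each pair costs at most δ. The two losses total $O_J(\xi)\,um$, which is at most $um/J$ for small ξ.

In (4), a typical variable has no drafted carrier and exactly one unsent packet. That packet is fresh and its carrier defers, so the variable's total charge is χ. An atypical variable has charge at most $2\theta$ per packet. By Step 1, its expected contribution is $u$ times a negligible quantity.

In (5), suppose $x_t^\circ$ hits $C$ and all variables of $C$ are typical. Then a carrier of $C$ defers with a fresh packet. **Because $d\ge2$, this packet survives to the next slot**, so $e_C=0$. Every pair clause is hit, and for all remaining clauses we use $e_C\le1$. With Step 1,

$$G_t^{\pi^\circ}\ge G^\ast-\gamma u\,\mathbb E\,\mathrm{cost}_t(x_t^\circ)-O(um/J).\tag{7}$$

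**Step 5: Summation.** Choose $J$ so large that the errors in (6) and (7) total at most $um/64$. Then choose ξ as required above. For $\gamma<1$ and either policy,

$$\sum_{t\ge d}\gamma^t\,\mathbb Er_t=\gamma^d\,\mathbb E(P_d-U_d)+\sum_{t\ge d}\gamma^tG_t .$$

The two policies agree before slot $d$. They therefore have the same earlier rewards and the same $\mathbb E(P_d-U_d)$. Subtracting (6) from (7) proves the discounted claim. For $\gamma=1$, telescoping up to $T$ leaves the additional term $-\mathbb E(P_T-U_T)$, which is bounded independently of $T$. □

### B.4. Proof of Theorem 3.1

Choose $C_d$ with $n\le C_dm$ for all $m$, and set

$$c=\min\Big\{\frac{\alpha}{4\cdot10^4\,C_d^2},\ \frac{u}{2^{d+6}C_d}\Big\}.$$

A policy with budget $cn$ satisfies the hypothesis of Lemma 4.2. Each bracket in Proposition 4.3 is then at least $\gamma m/16-m/64\ge m/64$. The discounted loss is at least

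$$\frac{\gamma^dum}{64(1-\gamma)}\ge\frac{cn}{1-\gamma}.$$

Dividing the $T$-slot bound by $T$ gives the throughput claim. The last assertion follows from $|\mathcal N_i^\kappa|\le\Delta^{\kappa+1}$. □

## C. Additional Details for the Remaining Results

### C.1. Proof of Proposition 3.2

When $d=1$, actions do not affect future queues. An optimal policy therefore selects, in each slot, a maximum-weight matching between nonempty UEs and APs, with weights $\eta_y$.

Harris (2020) gives a randomized LOCAL algorithm that finds a $(1-\varepsilon/2)$-approximate maximum-weight matching with probability at least $1-\varepsilon/2$. Its number of rounds depends only on ε and the maximum degree. For a suitable $\kappa=\kappa(\Delta,\varepsilon)$, each UE can compute its output from its κ-hop view and the random bits. The expected loss is at most $\varepsilon n$ in every state.

The discounted state distribution does not depend on the policy. Averaging over it, some fixed choice of the random bits loses at most $\varepsilon n/(1-\gamma)$. This choice defines a policy in $\Pi_\kappa$. □

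### C.2. Proof of Theorem 3.3

**The network.** Let $L=2\kappa+1$ and $D=10^4L$. Place $2D$ APs at each of the points $1,3,\dots,4L-1$. Place group $g$ of UEs at the point $2g$, for $g=0,\dots,2L$. The two end groups have $4D$ UEs each, and the others have $8D$. The access range is $3/2$.

Then $n=16DL$. The number of APs, $4DL$, equals the expected number of nonempty UEs under $\mu_0$. The *deficit* of a joint action is the maximum matching size between nonempty UEs and APs, minus the number of sole transmitters. It is nonnegative. We first bound its expectation in slot 0.

**The maximum matching.** Let $E$ be the event that every prefix of groups has a number of nonempty UEs within $D/2$ of its mean. The total variance is $3DL$, so Kolmogorov's inequality gives $\Pr(E^c)\le12L/D=0.0012$.

A proper interval of groups reaches at least $D$ more APs than its mean number of nonempty UEs. On $E$ it therefore satisfies Hall's condition. Nonadjacent intervals reach disjoint APs, so only the set of all groups can violate the condition. By the deficiency form of Hall's theorem, the maximum matching on $E$ has size $\min\{\#\text{nonempty},4DL\}$.

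**A local policy.** The middle group $L$ sees only groups $\kappa+1,\dots,3\kappa+1$. Let $Z$ be the centered number of nonempty UEs in these groups. Let $A$ and $A'$ be the centered numbers in the unseen left and right parts. The three are independent, with

$$\mathrm{Var}A=\mathrm{Var}A'=\sigma^2=\tfrac34DL,\qquad\mathrm{Var}Z=2\sigma^2 .$$

Count the nonempty UEs left of the middle group together with the middle UEs that transmit to the left, and call the total $2DL+a$. Let $2DL+a'$ count all other nonempty UEs. Each half of the line has $2DL$ APs, so there are at most $4DL-a_--a'_-$ sole transmitters, where $a_-=\max\{-a,0\}$. On $E$, the deficit is at least

$$a_-+a'_--(a+a')_- .$$

This equals $\min\{|a|,|a'|\}$ when $a$ and $a'$ have opposite signs.

Condition on the visible queues and the middle group's actions. Then $a=a_0+A$ and $a'=a_0'+A'$, where $a_0$ and $a_0'$ are fixed and sum to $Z$. By symmetry, suppose $a_0\ge a_0'$. If $|Z|\le\sigma$, $A\ge\sigma$ and $A'\le-\sigma$, then $a\ge\sigma/2$ and $a'\le-\sigma/2$.

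Each of $A$, $A'$ and $Z$ is a sum of at least $4\cdot10^4$ centered Bernoulli$(1/4)$ variables, so its Berry–Esseen error is below $0.005$. The three conditions thus hold with probability at least $0.5\cdot0.15^2=0.01125$. After removing $E^c$,

$$\mathbb E[\text{deficit}]\ge0.01\cdot\frac\sigma2\ge0.43L\ge10^{-6}\frac n{\kappa+1}.\tag{8}$$

For $d=1$, every slot has law $\mu_0$ and loses η times the deficit. This gives the lower bound in that case.

**Longer deadlines.** Deleting one packet lowers $V^\star$ by at most 1. To see this, run an optimal policy on a simulated system that keeps the packet. Let a real nonempty UE transmit exactly when its simulated counterpart is a sole transmitter, and couple arrivals and outcomes. The real queues always equal the simulated ones with at most one packet removed. If the real system ever misses a delivery, the two coincide from then on.

Now fix a state and a joint action in slot 0. By augmenting paths, some maximum matching covers all sole transmitters. Use this matching instead, and couple successes UE by UE, which is possible because $\eta_y\equiv\eta$. This adds $\eta\cdot\text{deficit}$ deliveries in expectation. Each one removes a packet from the next state, at a discounted cost of at most γ. The original action is therefore suboptimal by at least $(1-\gamma)\eta\cdot\text{deficit}$, and (8) gives the lower bound.

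**Upper bound.** Silence the groups in one residue class modulo $\kappa+2$, chosen to contain at most $n/(\kappa+2)$ UEs. The remaining UEs form components of diameter at most κ that share no AP. Running a deterministic optimal policy on each component gives a policy in $\Pi_\kappa$ that is optimal for the reduced network.

By simulating the silenced UEs, the reduced network can reproduce its own UEs' deliveries under any policy of the full network. A silenced UE delivers at most one packet per slot, which gives the upper bound. □

### C.3. Proof of Theorem 3.4

Take one agent for each variable of Sec. 4.1, so that $n=m$. Join two agents if they share a check. The states $s_j\in\{\pm1\}$ are uniform and independent across agents and slots, including slot 0. The actions are $x_j\in\{\pm1\}$, and

$$r_j=\big(s_j+\tfrac14\big)x_j-w\cdot\#\{\text{violated checks containing }j\}.$$

For every stationary π, $Q_j^\pi$ equals $r_j$ plus a constant. It depends only on the one-hop neighborhood and varies by at most $2R_{\max}$. This proves the first claim.

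Let $\pi\in\Pi_\kappa$ with $\max_j|\mathcal N_j^\kappa|\le\alpha n/4$. Lemma 4.1 applies, with the states and private coins as inputs. Since $x_j$ takes values $\pm1$,

$$\mathbb E[s_jx_j]\le\mathbb E|x_j-\mathbb Ex_j|=\mathrm{Var}(x_j).$$

The expected reward per slot is therefore at most

$$\sum_j\mathrm{Var}(x_j)+\frac14\sum_j\mathbb Ex_j-w\,\mathbb E\,\mathrm{viol}(x)\le\frac14\sum_j\mathbb Ex_j\le\frac n4 .$$

The value $n/4$ is attained exactly by the constant policy $x\equiv+1$. A unilateral deviation from it gains at most $3/2$ and loses $8w$, so $+1$ is the unique best response.

A centralized policy can play the codeword that agrees with $s$ on $I$. Then $\mathbb E\langle s,x\rangle=|I|\ge n/2$. The codeword is uniform in a linear code, so each coordinate is either balanced or identically $+1$, and $\mathbb Ex_j\ge0$. This policy earns at least $n/2$ per slot, which proves the second claim. □

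**Consequence for the offline guarantee.** Add a constant to make the rewards positive, take the full κ-hop state as the local context, and log the constant policy. Assumptions 2.1, 2.2 and 3.1 of Anonymous (n.d.) hold. Both of their local comparators equal the logging policy, so the concentrability coefficient is 1.

As the sample size grows, every context is logged with probability tending to one. The pessimistic learner then returns the only supported action, so their Assumption 3.3 holds with $\tau=0$. For $\kappa\ge1$, the right side of their Theorem 3.6 tends to $12nR_{\max}\rho^\kappa/(1-\gamma)$. For small ρ this is below the true loss, which is at least $n/(4(1-\gamma))$.
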